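# The Price of Precision in Cardinality Repairs of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A cardinality repair tests a causal claim by deleting as few tuples as possible so that the estimated effect *lands* in a target range. Other data-dropping audits only require the estimate to *cross* a threshold. We ask how many more deletions it takes to land than to cross.

We answer this for the regression-adjusted treatment effect on $n$ independent tuples with continuous outcomes. For a range of width $2\epsilon$, the number of extra deletions is zero with high probability whenever $\ln(1/\epsilon)=o(\sqrt n)$. Beyond that point it grows as $\ln^2(1/\epsilon)/n$. We determine its leading constant and limit law under a regularity condition, which we prove for all sufficiently small fixed shifts.

We also give a polynomial-time algorithm that, with high probability, finds an exactly optimal repair at any inverse-polynomial precision. For $\epsilon=e^{-n^\gamma}$ with $0<\gamma<1/2$, it still computes the optimal repair *size*. Yet with categorical confounders, finding a repair of *any* size is then as hard as worst-case lattice problems.

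## 1 Introduction

Gabbay et al. [1] introduced cardinality repair for causal effect targeting (CaRET). The task is to move an estimated average treatment effect (ATE) into $[ATE_d-\epsilon,ATE_d+\epsilon]$ with the fewest deletions. The two-sided range distinguishes CaRET from sign-flipping audits. It also drives their NP-hardness proof, which sets $\epsilon=0$ and uses no confounders. In that setting, crossing a threshold is solved by sorting [4].

The size of a repair thus mixes two costs, that of moving the estimate and that of aiming it. Only the first measures fragility. **How much of an optimal repair is spent on aiming?**

**Example 1.1 (A balanced trial).** Each of $10^6$ subjects is treated with probability $1/2$, and outcomes are Gaussian with unit variance. Raising the ATE by about $0.054$ takes about 10,000 deletions. Suppose an analyst also prescribes the first $b$ decimal digits of the new estimate. Our limit law puts the extra cost at $(b/279)^2$ deletions. Thus 28 digits are free about 99% of the time, and 279 digits cost one tuple. These figures evaluate an asymptotic formula and are not finite-sample guarantees.

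We make three contributions.

- **Problem formulation (Section 4).** We define the price of precision and identify the two population constants that govern it.
- **A sharp limit law (Section 5).** Landing within $\epsilon$ costs as much as overshooting the target by an explicit multiple of $\ln^2(1/\epsilon)/n^2$. The regression is fully refitted after deletion and need not be correctly specified.
- **Algorithm and average-case hardness (Section 6).** Optimal repairs are easy to find at inverse-polynomial precision. At finer precision they become hard to find well before they become larger.

## 2 Related work

**Data-dropping audits.** Broderick, Giordano and Meager [2] proposed counting the deletions that overturn a conclusion. Moitra and Rohatgi [3] solve a fractional version in fixed dimension. Fractional weights move the estimate continuously, so aiming has no cost there. Later work gives exact algorithms for special regressions [4], certified lower bounds [5], and rates under random design [6]. Konrad and Kuschnig [7] prove a central limit theorem for the crossing count when the covariate adjustment is held fixed. These results concern how far an estimate can move. To our knowledge, the dependence of the repair size on $\epsilon$ has not been studied.

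**Random subset sums and integer programs.** Lueker [8] showed that random subset sums approximate targets exponentially well. Borgs et al. [9] study partitioning under a cardinality constraint at precision $2^{-\Theta(n)}$. Closest to our method are the $\log^2 n/n$ integrality gaps for random knapsacks and integer programs [10–12]. From them we borrow the idea of flipping items with small reduced cost. Borst et al. [12] also bound the number of near-optimal solutions by a stretched exponential. We need matching constants in both directions, for a nonconvex objective. The constant that emerges is the one in the Hardy–Ramanujan partition formula [13].

**Average-case complexity.** Rounding followed by dynamic programming is standard in smoothed analysis [14]. Vafa and Vaikuntanathan [15] base the hardness of number partitioning on lattices. Like them, we pack a modular vector into one number, an idea they credit to Regev and to Brakerski and Vaikuntanathan.

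## 3 Background on ATE Estimation

Tuple $i$ has an outcome $y_i$ and a regressor $x_i=(T_i,1,Z_i)\in\mathbb R^d$, with binary treatment $T_i$ and confounders $Z_i$. Let $\phi(x,y)=(xx^\top,xy)$ and $\phi_i=\phi(x_i,y_i)$. A set $S$ of *retained* tuples has moment vector $m_S=\frac1n\sum_{i\in S}\phi_i$. Its regression estimate is
$$ATE(S)=F(m_S),\qquad F(A,b)=e_1^\top A^{-1}b.$$
Sets with singular $A$ are not allowed.

For $m=(A,b)$, let $u_m=A^{-1}e_1$. The *influence* of deleting a tuple is
$$\psi_m(x,y)=-DF(m)[\phi(x,y)]=(u_m^\top x)(x^\top A^{-1}b-y).$$
By the Sherman–Morrison formula, restoring a tuple has the exact effect
$$F\big(m+\tfrac1n\phi(x,y)\big)=F(m)-\frac{\psi_m(x,y)}{n+x^\top A^{-1}x}.\tag{1}$$

## 4 Problem Formulation

By symmetry we consider upward shifts. Write the target range as $[\tau,\tau+2\epsilon]$.

**Problem 1 (Price of precision).** Let $\mathrm{CROSS}(t)$ be the fewest deletions giving $ATE(S)\ge t$. Let $\mathrm{OPT}(t,\epsilon)$ be the fewest giving $ATE(S)\in[t,t+2\epsilon]$. Determine
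$$\Pi=\mathrm{OPT}(\tau,\epsilon)-\mathrm{CROSS}(\tau)\ge0.$$

Tuples are drawn independently from a fixed distribution satisfying two assumptions.

- **(A1)** $x$ is bounded and $\mathbb E[xx^\top]$ is nonsingular.
- **(A2)** Given $x$, the outcome has a positive, locally Lipschitz density $f(y|x)$. Uniformly in $x$, $|\partial_y\ln f(y|x)|\le C(1+|y|)$ and $\mathbb E[y^4\mid x]\le C$.

These allow Gaussian, logistic and Laplace noise, nonlinear means, and heteroscedasticity. "Whp" means with probability tending to one as $n\to\infty$.

Deleting a fraction $a$ of the population yields the compact convex set
$$\mathcal K(a)=\{\mathbb E[w\phi]:0\le w\le1,\ \mathbb Ew=1-a\}.$$
Let $\alpha_{\max}=\inf_{v\ne0}\Pr(v^\top x\neq0)$. For $a<\alpha_{\max}$, let $M(a)=\max_{\mathcal K(a)}F$. We fix a target $\tau=M(\alpha)$ with $0<\alpha<\alpha_{\max}$, and let $\mathcal M$ be the set of maximizers in $\mathcal K(\alpha)$.

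**Proposition 4.1.** *$M$ is continuous and strictly increasing. Each $m\in\mathcal M$ is obtained by deleting exactly $\{\psi_m>\lambda(m)\}$, for a cutoff $\lambda(m)>0$. At this cutoff, $\psi_m$ has density $\rho(m)>0$. Both $\lambda$ and $\rho$ are continuous on $\mathcal M$.*

Let $\lambda_\pm$ and $\rho_\pm$ be the extreme values on $\mathcal M$. The target is *regular* if $\lambda_-=\lambda_+=\lambda$ and $\rho_-=\rho_+=\rho$.

**Proposition 4.2.** *For all sufficiently small $\alpha$, the set $\mathcal M$ is a single point, so the target is regular.*

All proofs are in the Appendix.

## 5 The Price of Precision

**Theorem 5.1.** *Let $\epsilon=\epsilon_n\in(0,1)$ satisfy $L:=\ln(1/\epsilon)=o(n)$.*

*(a) If $L=o(\sqrt n)$, then $\Pi=0$ whp.*

*(b) If $L/\sqrt n\to\infty$, then $\Pi=\Theta(L^2/n)$ whp.*

*(c) Suppose the target is regular, and set*
$$s_n=\frac{3L^2}{2\pi^2\lambda\rho\,n}.$$
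*If $s_n\to s<\infty$, then $\Pi$ converges in distribution to $\lfloor s+U\rfloor$, with $U$ uniform on $[0,1]$. If $s_n\to\infty$, then $\Pi/s_n\to1$ in probability.*

In Example 1.1, $\alpha=0.01$. The shift of an arm's mean is strictly concave in its deleted fraction on $[0,0.02]$, so the unique optimum deletes 1% of each arm. Let $z$ be the 99% normal quantile and $\varphi$ the normal density. Then $\lambda\rho=\varphi(z)\big(z+\varphi(z)/0.99\big)\approx0.0627$.

The theorem follows from two matching bounds. A *slack* is a deterministic sequence $E=E_n=o(n)$ with $\inf E_n>0$. Define
$$\Lambda_\pm(E)=\pi\sqrt{2\rho_\pm nE/3},$$
and fix $\delta\in(0,1)$.

### 5.1 Lower Bound

**Proposition 5.2.** *If $L\ge(1+\delta)\Lambda_+(E)$, then whp $\mathrm{OPT}(\tau,\epsilon)\ge\mathrm{CROSS}(\tau+E/n)$.*

For intuition, influences near the cutoff are spaced about $1/(\rho n)$ apart. Ways of exchanging deleted and retained tuples at total cost $E$ then resemble partitions of the integer $\rho nE$. There are about $e^{\Lambda(E)}$ of these, too few to hit a narrower range.

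### 5.2 Upper Bound

**Proposition 5.3.** *Suppose $\epsilon\le n^{-2}$ and $L\le(1-\delta)\Lambda_-(E)$. Then whp some $S$ with at most $\mathrm{CROSS}(\tau+E/n)$ deletions has $|ATE(S)-\tau-\epsilon|\le\epsilon/2$.*

The proof builds exponentially many candidates (in $\sqrt{nE}$) from the leading digits of the outcomes. The hidden digits spread their estimates apart. Restoring one last tuple then brings some candidate into the range.

## 6 Computing Precise Repairs

Here $\tau$ is rational, and algorithms may read polynomially many digits of each input number.

**Theorem 6.1.** *For every fixed $c$, a polynomial-time algorithm returns whp a minimum-size repair for all $\epsilon\ge n^{-c}$. Whenever $\ln(1/\epsilon)=o(\sqrt n)$, the number of tuples it deletes equals $\mathrm{OPT}(\tau,\epsilon)$ whp.*

**Theorem 6.2.** *Suppose the confounders are integer-valued and tuples can be sampled efficiently to polynomially many digits. Let $\epsilon\le e^{-n^\gamma}$ for a fixed $\gamma>0$. Suppose a polynomial-time algorithm finds a repair of any size, with probability bounded away from zero. Then the shortest independent vectors problem (SIVP) can be approximated within a polynomial factor on all lattices in randomized polynomial time.*

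Assume SIVP is hard and take $\epsilon=e^{-n^{1/3}}$. In the setting of Theorem 6.2, precision is then free and the optimal size is computable, but no repair can be found efficiently.

## 7 Conclusion & Future Work

Under (A1)–(A2), an optimal CaRET repair whp has exactly the one-sided size unless $\ln(1/\epsilon)$ reaches order $\sqrt n$. This supports reading its size as a measure of fragility.

Our results are asymptotic and assume a fixed dimension, a fixed shift and continuous outcomes. They do not cover inverse propensity weighting or pattern removal. The complexity of finding repairs at precisions between $n^{-c}$ and $e^{-n^\gamma}$ remains open.

# Appendix

## A Proofs

Positive constants $c,C$ may depend on the distribution and on fixed parameters. Estimates about the sample hold whp, uniformly over the sets and indices involved.

### A.1 Basic facts

**(F1) Outcome density.** By (A2), $f(\cdot|x)$ changes by a bounded factor within distance $1/(1+|y|)$ of $y$. Markov's inequality then gives $f(y|x)\le C(1+|y|)^{-3}$. Some fixed interval has conditional probability at least $1/2$ for every $x$. Hence on bounded intervals $f$ is bounded below and Lipschitz, uniformly in $x$.

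**(F2) Conditioning.** Fix $\alpha<\alpha'<\alpha''<\alpha_{\max}$. By compactness, some $c$ has $\Pr(|v^\top x|>c)\ge\alpha''$ for all unit $v$. Thus $\mathbb E[wxx^\top]\succeq c^2(\alpha''-\alpha')I$ whenever $\mathbb Ew\ge1-\alpha'$. We work in a compact convex neighborhood of these moment vectors on which $F$ has bounded first and second derivatives. There $|u_m|\ge c$, so some $a_0>0$ satisfies $\Pr(|u_m^\top x|\ge a_0)\ge a_0$ for all $m$.

**(F3) Influence density.** For a linear functional $g$, write $g(\phi(x,y))=q(x)+\ell(x)y$. If $\inf_x(|q|+|\ell|)>0$, then near $0$ the variable $g(\phi)$ has density
$$t\mapsto\mathbb E\Big[\frac{\mathbf 1\{\ell(x)\ne0\}}{|\ell(x)|}\,f\Big(\frac{t-q(x)}{\ell(x)}\Big|x\Big)\Big].$$
By (F1), the integrand is $O(\ell^2)$ for small $\ell$. By dominated convergence the density is jointly continuous in $(g,t)$. Since $\phi$ has a constant coordinate, this applies to $s-\psi_m$ for every $s>0$. So $\psi_m$ has a positive density on $(0,\infty)$, jointly continuous in $m$ and the argument.

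**(F4) Uniform deviations.** For a class of sets of bounded VC dimension, the relative deviation inequality (see [16]) says that whp every indicator $H$ in the class satisfies
$$\Big|\sum_iH_i-n\,\mathbb EH\Big|\le C\big(\sqrt{n\,\mathbb EH\,\ln n}+\ln n\big).\tag{2}$$
The bound is distribution-free. Integrating over level sets extends it to $[0,1]$-valued functions whose level sets form such a class. Every class below is defined by boundedly many polynomial inequalities of bounded degree in $x$, $y$ and rounded versions of $y$. All therefore have bounded VC dimension.

**(F5) Convergence.** Whp $\max_i|\phi_i|\le n^{1/4}$. Let
$$P_k=\Big\{\tfrac1n\sum_iw_i\phi_i: w\in[0,1]^n,\ \sum_iw_i=n-k\Big\},\qquad M_k=\max_{|S|=n-k}ATE(S).$$
The support functions $\frac1n\sum_ig(\phi_i)_+$ converge to $\mathbb E\,g(\phi)_+$ uniformly over unit $g$. By Cauchy–Schwarz, changing weights by total mass $s$ moves a moment vector by $O(\sqrt s)$. Hence $\mathcal K(a)$ is continuous in Hausdorff distance, and $P_k$ is within $o(1)$ of $\mathcal K(k/n)$.

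Each point of $P_k$ has a representation with $O(1)$ fractional weights, namely a vertex of its preimage. Rounding those weights gives $M_k=M(k/n)+o(1)$ for $k\le\alpha'n$.

### A.2 Proof of Proposition 4.1

Continuity of $M$ follows from (F5). Let $m=\mathbb E[w\phi]$ maximize $F$ on $\mathcal K(a)$. The normal equations give $\mathbb E[w\psi_m]=0$. Moreover $w\psi_m$ is not almost surely zero, since $\mathbb E[w(u_m^\top x)^2]>0$ and $y$ has a density. So $w$ has positive mass on $\{\psi_m>0\}$. Deleting any sufficiently small proportion of that mass increases $F$. With continuity, this shows that $M$ is strictly increasing.

For $a=\alpha$, first-order optimality says that $w$ minimizes $\mathbb E[w\psi_m]$ among weights of its mass. Thus $w=1$ below a cutoff and $w=0$ above it. The cutoff is positive by the previous paragraph. By (F3), it is the unique $(1-\alpha)$-quantile of $\psi_m$, and the remaining claims follow. ∎

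### A.3 Proof of Proposition 4.2

Constants here are uniform in $\alpha\le\alpha_{\max}/2$. Take $m,m'\in\mathcal M$ and write $\psi=\psi_m$, $\lambda=\lambda(m)$. By (F1) and (F2), $\Pr(\psi>t)$ is bounded below for each fixed $t$. Hence $\lambda\to\infty$ uniformly as $\alpha\to0$.

Let $D$ be the symmetric difference of the two deleted regions, and put $\kappa=\mathbb E[\mathbf 1_D|\psi-\lambda|]$. Then $DF(m)[m'-m]=-\kappa$ and $F(m')=F(m)$, so $\kappa\le C|m-m'|^2$. Also $|m-m'|\le C\,\mathbb E[\mathbf 1_D(1+|y|)]$. Split $D$ into $D_1$, where $|\psi-\lambda|\ge\lambda/2$, and the rest $D_2$.

By Cauchy–Schwarz,
$$\big(\mathbb E[\mathbf 1_{D_1}(1+|y|)]\big)^2\le C\Pr(D_1)\le C\kappa/\lambda.$$

For $D_2$, condition on $x$ with $u_m^\top x\neq0$, and put $Y=\lambda/|u_m^\top x|$. Where $|\psi-\lambda|<\lambda/2$, we have $cY\le1+|y|\le CY$ for large $\lambda$. By (F1), the conditional density of $\psi$ there is at most $C/(\lambda Y^2)$. Consequently
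$$\mathbb E[\mathbf 1_{D_2}|\psi-\lambda|\mid x]\ge c\lambda Y^2\Pr(D_2|x)^2\ge c\lambda\big(\mathbb E[\mathbf 1_{D_2}(1+|y|)\mid x]\big)^2.$$
Averaging over $x$ and combining the two parts gives
$$|m-m'|^2\le C\kappa/\lambda\le (C/\lambda)|m-m'|^2.$$
For large $\lambda$ this forces $m=m'$. ∎

### A.4 Two lemmas

Call $k$ *central* if $|k/n-\alpha|\le\zeta_n$, where $\zeta_n\to0$ sufficiently slowly. By (F5) and Proposition 4.1, the indices $\mathrm{CROSS}(\tau+o(1))+O(1)$ used below are central whp.

**Lemma A.1.** *For central $k$, let $\hat m$ maximize $F$ on $P_k$, and put $\hat\psi_i=\psi_{\hat m}(x_i,y_i)$. There are a cutoff $\hat\lambda$ and a set $\hat S$ of size $n-k$ with the following properties.*

1. *$\hat S$ contains every $i$ with $\hat\psi_i<\hat\lambda$ and none with $\hat\psi_i>\hat\lambda$. Also $|m_{\hat S}-\hat m|=O(n^{-3/4})$.*
2. *If $|S|=n-k-j$ with $|j|\le1$, then*
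$$n\big(F(m_S)-F(\hat m)\big)=j\hat\lambda-\sum_{i\in S\triangle\hat S}|\hat\psi_i-\hat\lambda|+O(n|m_S-\hat m|^2).\tag{3}$$
*In particular, $F(\hat m)=M_k+o(1/n)$.*
3. *Some $m\in\mathcal M$ has $\hat m=m+o(1)$ and $\hat\lambda=\lambda(m)+o(1)$.*
4. *$\lambda_--o(1)\le n(M_{k+1}-M_k)\le\lambda_++o(1)$.*

*The lemma and (F5) also hold after every outcome is changed by at most $n^{-2/3}$.*

*Proof.* Represent $\hat m$ by weights $w$ with $O(1)$ fractional entries. First-order optimality gives $\hat\lambda$ with $w_i=1$ when $\hat\psi_i<\hat\lambda$ and $w_i=0$ when $\hat\psi_i>\hat\lambda$. Round the fractional entries, preserving their sum, to obtain $\hat S$. This proves item 1.

The linear Taylor term of the left side of (3) is $-\sum_i(\mathbf 1_S(i)-w_i)\hat\psi_i$. Adding and subtracting $\hat\lambda$ gives (3). Taking $S=\hat S$ completes item 2.

By (F5) and compactness, any point of $P_k$ with value $M_k-o(1)$ is within $o(1)$ of $\mathcal M$. The empirical quantile $\hat\lambda$ converges by (2) and (F3). This proves item 3.

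By (2) and (F3), there are tuples within $o(1)$ of the cutoff on both sides. For item 4, apply (3) once deleting such a tuple at index $k$, and once restoring one at index $k+1$.

Changing outcomes by at most $n^{-2/3}$ alters all moments and influences by $O(n^{-2/3})$, which affects none of these arguments. ∎

**Lemma A.2.** *Let $t$ be uniform on $[\tau,\tau+n^{-3/4}]$ and independent of the data. The arrays $(ATE(S)-t)_S$ and $(ATE(S)-\tau)_S$ have total variation distance $o(1)$.*

*Proof.* Subtracting $s=t-\tau$ from every treated outcome lowers every $ATE(S)$ by exactly $s$. By (A2), the conditional Fisher information for location is bounded. The shift therefore has squared Hellinger distance $O(s^2)$ per tuple, and $O(ns^2)=o(1)$ in total. ∎

### A.5 Proof of Proposition 5.2

Call $S$ *near-optimal* if $k=n-|S|$ is central and $ATE(S)\ge M_k-E/n$. We show that there are at most $e^{(1+o(1))\Lambda_+(E)}$ such sets.

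**Linearization.** Fix a near-optimal $S$. For a suitable constant $C_0>0$, throughout $P_k$,
$$F(m_S+\Delta)\ge F(m_S)+DF(m_S)[\Delta]-C_0|\Delta|^2.$$
Choose $\Delta$ to maximize the right side subject to $m_S+\Delta\in P_k$. The functional $g_0=DF(m_S)-2C_0\langle\Delta,\cdot\rangle$ is then maximized over $P_k$ at $m_S+\Delta$. Hence $g_0(\Delta)\ge0$. By Lemma A.1,
$$g_0(\Delta)+C_0|\Delta|^2\le F(m_S+\Delta)-F(m_S)\le(E+o(1))/n.$$
In particular, $\Delta=o(1)$.

Let $g(\phi)=g_0(\phi)-\mu$, where $\mu$ is the $(n-k)$-th largest value of $g_0(\phi_i)$. Then
$$\mathrm{cost}_g(S):=\sum_{i\in S}g(\phi_i)_-+\sum_{i\notin S}g(\phi_i)_+=n\,g_0(\Delta)\le E+o(1).$$
As in Lemma A.1(3), $g$ is within $o(1)$ of the functional $\lambda(m)-\psi_m$ for some $m\in\mathcal M$. Rounding $g$ to a grid of mesh $n^{-2}$ changes the cost by $o(1)$. So polynomially many functionals $g$ account for all near-optimal sets.

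**Counting.** Fix such a $g$ and a constant $\rho'>\rho_+$. By (F3) and (2), for all $t$ below a constant $t_0$,
$$\nu(t):=\#\{i:|g(\phi_i)|\le t\}\le2\rho'nt+C\ln n.$$
Put $h=\sqrt{E/n}$. Then $h\to0$ and $nh=E/h\ge c\sqrt n$. For fixed $\theta>0$, summing over all $S\subseteq[n]$ gives
$$\ln\sum_Se^{-\theta\,\mathrm{cost}_g(S)/h}=\sum_i\ln\big(1+e^{-\theta|g(\phi_i)|/h}\big)=\int_0^\infty\frac{\nu(hs/\theta)}{1+e^s}\,ds\le nh\Big(\frac{\pi^2\rho'}{6\theta}+o(1)\Big).$$
Here $\int_0^\infty s/(1+e^s)\,ds=\pi^2/12$, and the range $s>\theta t_0/h$ contributes at most $ne^{-\theta t_0/h}=o(nh)$.

Thus at most $\exp\big(nh(\theta+\pi^2\rho'/(6\theta)+o(1))\big)$ sets have cost at most $E+o(1)$. Taking $\theta=\pi\sqrt{\rho'/6}$ and letting $\rho'\downarrow\rho_+$ proves the count.

**Conclusion.** Take $t$ as in Lemma A.2. Suppose $\mathrm{OPT}(t,\epsilon)<\mathrm{CROSS}(t+E/n)$. An optimal repair then deletes a central number $k$ of tuples, with $M_k<t+E/n$. Its retained set is therefore near-optimal. Given the data, each such set serves targets $t$ of total length at most $2\epsilon$. The event has probability at most
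$$2\epsilon n^{3/4}e^{(1+o(1))\Lambda_+(E)}+o(1)=o(1).$$
Lemma A.2 transfers this bound to $\tau$. ∎

### A.6 Proof of Proposition 5.3

Put $\gamma=\delta/6$, $\eta=n^{-2/3}$ and $h=\sqrt{E/n}$. Note that $\eta=o(h)$.

**Step 1: Hiding digits.** Partition the real line into cells of length $\eta$, and let $I_i$ be the cell containing $y_i$. Let $\mathcal G$ be generated by all pairs $(x_i,I_i)$, and put $\bar y_i=\mathbb E[y_i|\mathcal G]$. Bars denote quantities computed from the outcomes $\bar y_i$. Given $\mathcal G$, the $y_i$ are independent. On cells in a bounded range, their densities lie between $c/\eta$ and $C/\eta$.

For fixed $x$, the boundary of a region $\{\psi_m<\lambda\}$ cuts at most one cell. Hence $\mathbb E[\mathbf 1\{\psi_m<\lambda\}\,x(y-\bar y)]=O(\eta^2)$. The set given by Lemma A.1 for the true data consists of the tuples in such a region, plus $O(\ln n)$ ties by (2). Applying (2) again, the sum of $x_i(y_i-\bar y_i)$ over that set is
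$$O(n\eta^2+\eta\sqrt{n\ln n})=o(1).$$
Therefore $\bar M_k\ge M_k-o(1/n)$ for all central $k$.

Let $k$ be least with $\bar M_k\ge\tau+(1-\gamma)E/n$. It is determined by $\mathcal G$. Whp it is central and at most $\mathrm{CROSS}(\tau+E/n)$. From now on, $\hat m,\hat\psi_i,\hat\lambda,\hat S$ refer to Lemma A.1 for the barred data at this $k$.

**Step 2: Many candidates.** Call $x$, or a tuple with regressor $x$, *active* if $|u_{\hat m}^\top x|\ge a$, where $a\le a_0$ is a small constant. Active tuples with bounded influence have bounded outcomes. For constants $\omega,J$ and $1\le l\le J$, define the shells
$$B_l^\pm=\big\{i\text{ active}:\ \pm(\hat\psi_i-\hat\lambda)\in((l-1)\omega h,\ l\omega h]\big\}.$$
Let $y_x$ solve $\psi_{\hat m}(x,y_x)=\hat\lambda$. By (F1) and (2), every shell satisfies
$$\sum_{i\in B_l^\pm}\bar\phi_i=n\omega h\,(v+o(1)),\qquad v=\mathbb E_x\Big[\mathbf 1\{x\text{ active}\}\frac{\phi(x,y_x)f(y_x|x)}{|u_{\hat m}^\top x|}\Big].\tag{4}$$
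By (F3), the constant coordinate of $v$ is at least $\rho_--Ca^2-o(1)$. Choose $a$ so that each shell has at least $\rho_0n\omega h$ tuples, where $\rho_0=(1-\gamma)\rho_-$.

Let $p(s)=1/(1+e^{\theta s})$, where $\theta$ satisfies $\pi^2\rho_0/(6\theta^2)=1-4\gamma$. With $\mathsf H$ the binary entropy in nats,
$$2\rho_0\int_0^\infty s\,p(s)\,ds=1-4\gamma,\qquad 2\rho_0\int_0^\infty\mathsf H(p(s))\,ds=\frac{\pi^2\rho_0}{3\theta}=\pi\sqrt{\frac{2\rho_0(1-4\gamma)}3}.$$

Let $q_l=\lfloor\rho_0n\omega h\,p(l\omega)\rfloor$. Form a candidate from $\hat S$ by restoring $q_l$ tuples of each $B_l^+$ and deleting $q_l$ tuples of each $B_l^-$. Delete one further tuple of $B_1^-$. Choose $\omega$ small and then $J$ large. By Riemann approximation and Stirling's formula, there are at least $e^{(1-5\gamma)\Lambda_-(E)}$ candidates, and each satisfies
$$\sum_{i\in S\triangle\hat S}|\hat\psi_i-\hat\lambda|\le\omega h+\sum_l2q_l\,l\omega h\le(1-3\gamma)E.$$

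For a uniformly random candidate, $n(\bar m_S-\bar m_{\hat S})$ has mean $o(nh)$, because by (4) all shells have the same average up to $o(1)$. Its variance is $O(nh)$. So at least half of the candidates have $n|\bar m_S-\hat m|^2=o(E)$. Keep these, and let $N$ be their number. Then $N\epsilon\ge1$.

Write $X(S)=n(F(\bar m_S)-\tau)$. By (3), the minimality of $k$, and Lemma A.1(4), each kept candidate satisfies
$$\hat\lambda+\gamma E\le X(S)\le E+O(1).$$

**Step 3: Coarse aiming.** Fix a constant $\sigma\in(0,1/2)$ with $2\sigma\le\gamma E$. At least $cn$ active tuples have $\hat\psi_i-\hat\lambda\in[\sigma/2,\sigma]$. They lie outside $\hat S$ and the shells. Restore them to each candidate one at a time, stopping just before $X$ would fall below $\hat\lambda+2\sigma$.

During $o(n)$ such steps the moment vector remains $\hat m+o(1)$. By (1), each step lowers $X$ by an amount in $[\hat\lambda,\hat\lambda+1]$. The process therefore stops after $O(E)=o(n)$ steps.

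We obtain a family $\mathcal F$ of $N$ sets, determined by $\mathcal G$. Each has at most $k+1$ deletions and satisfies
$$\bar m_S=\hat m+o(1),\qquad\hat\lambda+2\sigma\le X(S)\le C.\tag{5}$$
Distinct members retain different, equally large sets of shell tuples. So $S'\setminus S$ contains a shell tuple whenever $S\ne S'$. No member meets
$$Q=\{j\text{ active}:\hat\psi_j>\hat\lambda+\sigma\}.$$

**Step 4: The last tuple.** For $S\in\mathcal F$ and active $x$, let $r_S(x)$ be the outcome $y$ solving
$$F\big(m_S+\tfrac1n\phi(x,y)\big)=\tau+\epsilon.$$
This equation uses the true outcomes in $S$. By (1), its left side is affine in $y$, with slope of magnitude $\Theta(1/n)$. It therefore suffices to find $S\in\mathcal F$ and $j\in Q$ with $|y_j-r_S(x_j)|\le\epsilon$. The set $S\cup\{j\}$ then proves the proposition.

Call $S$ *good* if $|m_S-\bar m_S|\le n^{-1.1}$. Since $\mathbb E[|m_S-\bar m_S|^2\mid\mathcal G]\le C\eta^2/n=Cn^{-7/3}$, Markov's inequality shows that whp at least half of $\mathcal F$ is good.

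For good $S$, equation (1) gives $\psi_{m_S}(x,r_S(x))=X(S)+o(1)$. By (5), $r_S$ is uniformly bounded on active $x$. Moreover, any active $j$ with $r_S(x_j)\in I_j$ has $\hat\psi_j\ge\hat\lambda+2\sigma-o(1)$, and so lies in $Q$.

For a fixed bounded function $r$, a random tuple is active and has $r(x)$ in its cell with probability $\Theta(\eta)$. The possible functions $r_S$ are rational of bounded degree. Since $n\eta\gg\ln n$, (2) gives
$$cn\eta\le\#\{j\in Q:r_S(x_j)\in I_j\}\le Cn\eta\quad\text{for every good }S.\tag{6}$$
This use of (2) is uniform over all parameter values and involves only the pairs $(x_j,I_j)$. It is therefore a property of $\mathcal G$. We condition on a value of $\mathcal G$ for which it and Steps 2–3 hold.

Let $\mathcal P$ be the set of pairs $(S,j)$ with $S$ good, $j\in Q$ and $r_S(x_j)\in I_j$. By (6), always $|\mathcal P|\le CNn\eta$, and whp $|\mathcal P|\ge cNn\eta$.

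**Step 5: Few collisions.** Let $W$ count the triples $(S,j,S')$ with $(S,j)\in\mathcal P$, $S'\in\mathcal F$ and $|r_S(x_j)-r_{S'}(x_j)|\le2\epsilon$.

For $S'\ne S$, pick a shell tuple $i\in S'\setminus S$. Neither $r_S$ nor the event $(S,j)\in\mathcal P$ depends on $y_i$. However, $r_{S'}(x_j)$ is affine in $y_i$ with slope $-u^\top x_i/u^\top x_j$, where $u=u_{m_{S'\cup\{j\}}}=u_{\hat m}+o(1)$. This slope has magnitude at least $c$. Given all other outcomes, a collision thus has probability at most $C\epsilon/\eta$. Hence
$$\mathbb E[W\mid\mathcal G]\le CNn\eta\,(1+CN\epsilon/\eta)\le CN^2n\epsilon,$$
and whp $W\le N^2n\epsilon\ln n$.

For $y\in I_j$, let $\chi_j(y)$ count the sets $S$ with $(S,j)\in\mathcal P$ and $|y-r_S(x_j)|\le\epsilon$. Let $H_j=\{y\in I_j:\chi_j(y)>0\}$. Since $\epsilon\le\eta$, we have $\sum_j\int\chi_j\ge\epsilon|\mathcal P|$. Also $\sum_j\int\chi_j^2\le2\epsilon W$. By Cauchy–Schwarz, whp
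$$\sum_{j\in Q}\mathrm{length}(H_j)\ge\frac{(\epsilon|\mathcal P|)^2}{2\epsilon W}\ge\frac{cn\eta^2}{\ln n}.$$

The sets $H_j$ lie in a bounded range and depend only on $\mathcal G$ and the outcomes outside $Q$. Given those, the events $y_j\in H_j$ for $j\in Q$ are independent. Their probabilities sum to at least $cn\eta/\ln n\to\infty$. So whp one of them occurs. ∎

### A.7 Proof of Theorem 5.1

Let $D(E)=\mathrm{CROSS}(\tau+E/n)-\mathrm{CROSS}(\tau)$. By Lemma A.2, its law is within $o(1)$ of that of
$$\#\{k\text{ central}:t\le M_k<t+E/n\}.$$
Here $nt$ is uniform on an interval of length $n^{1/4}$. By Lemma A.1(4), the points $nM_k$ have gaps between $\lambda_--o(1)$ and $\lambda_++o(1)$. This has three consequences.

- Whp $(1-o(1))E/\lambda_+-1\le D(E)\le(1+o(1))E/\lambda_-+1$.
- For constant $E$, we have $\Pr(D(E)>0)\le E/\lambda_-+o(1)$.
- If the target is regular and $E/\lambda\to s'<\infty$, then $D(E)$ converges in law to $\lfloor s'+U\rfloor$. This is because $nt$ is asymptotically uniform within its gap.

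For (a), replace $\epsilon$ by $\min(\epsilon,n^{-2})$, which can only increase $\Pi$. Proposition 5.3 gives $\Pi\le D(E)$ whp for every constant $E>0$. Let $E\downarrow0$. This also covers the case $s=0$ of (c).

In the remaining cases $L\ge c\sqrt n$, so
$$E^-=\frac{3L^2}{2\pi^2(1+\delta)^2\rho_+n},\qquad E^+=\frac{3L^2}{2\pi^2(1-\delta)^2\rho_-n}$$
are slacks. Propositions 5.2 and 5.3 give $D(E^-)\le\Pi\le D(E^+)$ whp. This proves (b), and letting $\delta\downarrow0$ proves (c). ∎

### A.8 Proof of Theorem 6.1

Assume $c\ge2$ is an integer and put $\epsilon_0=n^{-c}$. Abort if $\max_i|\phi_i|>n$. Otherwise round each coordinate of each $\phi_i$ to a multiple of $n^{-c-1}$.

By dynamic programming over the tuples, store one set for each attainable pair of cardinality and rounded sum. There are $n^{O(cd^2)}$ such pairs. Return a largest stored set whose ATE is verified to lie in $[\tau,\tau+2\epsilon_0]$.

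The proof of Theorem 5.1(a) gives whp a set with $\mathrm{CROSS}(\tau)$ deletions and ATE within $\epsilon_0/2$ of $\tau+\epsilon_0$. Its stored representative has the same size, and a moment vector within $O(n^{-c-1})$ of its own. By (F2), the representative's ATE lies in the range with margin $\epsilon_0/4$, so polynomially many digits suffice to verify it.

No repair has fewer than $\mathrm{CROSS}(\tau)$ deletions, so the output is optimal for every $\epsilon\ge\epsilon_0$. The second claim follows from Theorem 5.1(a). ∎

### A.9 Proof of Theorem 6.2

The short integer solution problem (SIS) gives a uniform matrix in $\mathbb Z_p^{N\times m}$. It asks for a nonzero integer vector of norm at most $\beta$ in the kernel modulo $p$. We use the following result [17, 18]. Let $m$ and $\beta$ be polynomial in $N$, and let $p\ge\beta\cdot\omega(\sqrt{N\log N})$ be prime. Then an efficient SIS solver with non-negligible success probability yields an efficient worst-case approximation of SIVP within $\beta\cdot\tilde O(\sqrt N)$.

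Set $n=N^{\lceil2/\gamma\rceil}$, $m=N+n$, $R=n^{d+3}$ and $\beta=3R\sqrt N$. Take a prime $p\in[n^{d+5},2n^{d+5}]$ and put $q=p^N$. For large $N$, we have $q\epsilon\le1$.

**Construction.** Write the SIS matrix as $[B\mid B']$ with $B$ square. Whp $B$ is invertible, and then $G=B^{-1}B'$ is uniform. Read column $i$ of $G$ as the base-$p$ digits of $v_i\in\{0,\dots,q-1\}$. Sample tuples $(x_i,y_i^0)$ from the model and independent uniform $\xi_i\in[0,1)$. Set
$$y_i=\tau T_i+n^{-2}\Big(\big\lfloor n^2(y_i^0-\tau T_i)\big\rfloor+\frac{v_i+\xi_i}{q}\Big).$$
This redraws each outcome uniformly within a cell of length $n^{-2}$. By (A2), $\int|\partial_yf|\le C$, so the database is within total variation $O(1/n)$ of the model. With probability bounded away from zero, the algorithm therefore returns a retained set $S$ with $ATE(S)\in[\tau,\tau+2\epsilon]$.

**A short relation.** Let $\Gamma=\sum_{i\in S}x_ix_i^\top$, a nonsingular integer matrix. Put $z_i=e_1^\top\mathrm{adj}(\Gamma)x_i$ for $i\in S$, and $z_i=0$ otherwise. Then $z$ is integral and $\|z\|_1=O(n^d)$. It is nonzero because $\sum_iz_iT_i=\det\Gamma$. Moreover,
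$$\sum_iz_i(y_i-\tau T_i)=\det\Gamma\cdot(ATE(S)-\tau)=O(\epsilon n^d).$$
Multiplying by $n^2q$ shows that $\sum_iz_iv_i+c_0\equiv0\pmod q$ for an integer $c_0$ with $|c_0|\le R$.

**Unpacking.** Let $g_0,\dots,g_{N-1}$ be the entries of $Gz$ computed over the integers, so that $|g_l|\le pR$. We have $c_0+\sum_lg_lp^l\equiv0\pmod{p^N}$. By induction, the carries $c_{l+1}=(g_l+c_l)/p$ are integers of magnitude at most $2R$.

With $\mathbf c=(c_0,\dots,c_{N-1})$, this gives $\mathbf c+Gz\equiv0\pmod p$. Hence $B\mathbf c+B'z\equiv0\pmod p$. The vector $(\mathbf c,z)$ is nonzero and has norm at most $\beta$, so it solves the SIS instance. ∎
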